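\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\F{\mathcal{F}}\def\I{\mathcal{I}}
\def\Pol{\mathcal{P}}\def\T{\mathcal{T}}\def\V{\mathcal{V}}
\def\fb{\mathbf{b}}\def\fc{\mathbf{c}}\def\fu{\mathbf{u}}\def\fv{\mathbf{v}}
\def\fw{\mathbf{w}}\def\fx{\mathbf{x}}\def\fz{\mathbf{z}}\def\fY{\mathbf{Y}}
\def\fmu{\boldsymbol{\mu}}
\def\CDI{\mathbb{C}_{DI}}\def\CSI{\mathbb{C}_{DI}^{\,\mathrm{CSI}}}
\def\Pm{P_{\max}}\def\Pa{P_{\mathrm{avg}}}
\newcommand{\set}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Identification Capacity of the MC Poisson Channel\\ With Unknown Smooth ISI}
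\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver in molecular communications (MC) seldom knows how earlier releases affect its present molecule count. We study deterministic identification (DI) over the discrete-time Poisson channel with inter-symbol interference (ISI) when the mean count is an unknown, possibly nonlinear, function of the last $K$ inputs. This function is assumed to have bounded H\"older norm of order $s$, with background level and direct-path gain bounded away from zero. For constant $K$ and $s\ge2$, we prove that the DI capacity in the codebook scale $2^{(n\log n)R}$ is exactly
\[
\min\Big\{\frac12,\ \frac12-\frac1{2s}+\frac1K\Big\}.
\]
Memory thus costs nothing up to $K=2s$ and lowers the capacity beyond that length, however small the ball of uncertainty is. A free training sequence of length $n^p$, $p\ge1$, replaces $1/K$ by $p/K$. For growing memory $K=\lceil n^\kappa\rceil$, $0<\kappa<1$, the capacity is $\frac12-\frac1{2s}$ for every $s\ge1$ with $\kappa(\lceil s\rceil-1)<1$, and no training of polynomial length increases it. In particular it is $\frac14$ for $s=2$ and zero for $s=1$. By contrast, the capacity is $\frac12$ for all $\kappa<1$ if $s>1$ and the decoder knows the channel, and also if the ISI is unknown but linear with bounded total gain.
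\end{abstract}

\section{Introduction}
In molecular communications (MC), information is carried by molecules that travel through a fluid. Many of them arrive late, so the count observed in one time slot depends on the releases in many earlier slots. The usual model of a counting receiver is therefore the discrete-time Poisson channel (DTPC) with inter-symbol interference (ISI) \cite{Jamali19}. In event-triggered applications, such as the detection of a biomarker, the receiver only has to decide whether one particular message was sent. This is the identification problem of Ahlswede and Dueck \cite{AD89}. Its version without randomness at the encoder is called deterministic identification (DI).

Salariseddigh, Jamali, Pereg, Boche, Deppe, and Schober \cite{Source} introduced DI over the DTPC with $K=n^\kappa$ known linear ISI taps, where $n$ is the codeword length. For codebooks of size $2^{(n\log n)R}$, they report the capacity bounds $\frac{1-\kappa}{4}$ and $\frac32+\kappa$. For constant $K$ these bounds do not depend on $K$, and for growing $K$ they move in opposite directions. They do not tell whether memory has any cost. The same paper asks, under the heading \emph{ISI gain}, what a decoder can gain from its knowledge of the ISI.

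We show that the two questions are linked: in the setting considered here, memory has a cost only when the decoder does not know the ISI, and we compute this cost. Lack of such knowledge is common in MC, since the channel depends on distance, flow, and temperature, while reactions and saturation can make it nonlinear. DI is especially sensitive to it. A codebook of the largest size distinguishes release rates that differ by about $n^{-1/2}$, so even a slight distortion can make one codeword look like another.

\subsection{Related Work on Identification Capacity}
The scale $2^{(n\log n)R}$ for the memoryless DTPC was established in \cite{Poisson}. Colomer, Deppe, Boche, and Winter bounded the DI capacity of memoryless channels with finite output in terms of a Minkowski dimension \cite{Dim}. Building on the galaxy codes of \cite{Galaxy}, they later proved that the capacity equals $\frac12$ for the Gaussian channel \cite{Gauss} and for the Bernoulli and Poisson channels \cite{Bern}. Huffmann and Boche obtained the value $\frac12$ for additive Gaussian noise with memory \cite{HB}. For channels with known ISI, capacity bounds appear in \cite{Source,Zhao,GaussISI}.

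Coding for a channel that is only known to lie in a given family is the classical compound channel problem \cite{LN98}. DI over compound channels with finite alphabets was considered by Ahlswede and Cai \cite{AC99}, and DI over fading channels without channel state information (CSI) in \cite{Li,Vor}. The Gaussian code of \cite{Gauss} can be chosen independently of the channel parameters. For message transmission in MC, Jamali et al.\ \cite{SCW} use codewords of equal composition to detect without CSI. We are not aware of an earlier DI capacity theorem for unknown ISI.

Several ingredients of our proofs are borrowed. Layered codewords with linear tests for each layer come from \cite{Galaxy,Gauss,Bern}. Selecting lattice points of equal norm by pigeonholing is Behrend's device \cite{Behrend}, and our matching of moments is in the spirit of \cite{SCW}. Local polynomials and bump functions are the standard tools for H\"older classes \cite{KT}. The converse describes a sequence through pointers into its past, as in Lempel--Ziv compression \cite{LZ}.

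\subsection{Contributions}
We let the mean count be an unknown function of the last $K$ inputs, with H\"older norm of order $s$ bounded independently of $n$. The background level and the direct-path gain are bounded away from zero. Our contributions are as follows.
\begin{itemize}
\item[$\blacklozenge$] \textbf{Constant Memory}: For $s\ge2$ we determine the DI capacity for every $K$ and every polynomial training length. Without training, it leaves the memoryless value $\frac12$ exactly when $K$ exceeds $2s$. The loss occurs on every ball of channels, however small. Moreover, a code sequence above capacity fails on a generic fixed channel, in the sense of Baire category.
\item[$\blacklozenge$] \textbf{Growing Memory}: For $K=\lceil n^\kappa\rceil$ with $0<\kappa<1$, and $s\ge1$, the capacity is $\frac12-\frac1{2s}$ if $\kappa(\lceil s\rceil-1)<1$ or if the training length is a sufficiently large power of $n$. For $1\le s\le2$ this covers all $\kappa\in(0,1)$.
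\item[$\blacklozenge$] \textbf{ISI Gain}: For $s>1$, a decoder that knows the channel attains $\frac12$, which quantifies the value of this knowledge. For linear ISI with bounded total gain, the capacity is $\frac12$ for all $\kappa<1$ even if neither party knows the taps. Under our normalization this closes the gap in \cite{Source}.
\item[$\blacklozenge$] \textbf{Technical Novelty in the Converse}: Packing bounds for one fixed channel cannot go below $\frac12$. We instead assign to each codeword its own admissible channel, which moves the output means onto a coarse grid wherever the input pattern is new. Patterns that are not new can be compressed. Balancing the two effects gives the exact constant.
\end{itemize}

\subsection{Organization}
Section~\ref{Sec.Model} defines the channel and the codes. Section~\ref{Sec.Res} states and proves the capacity theorems, with three lemmas deferred to the appendices. Section~\ref{Sec.Sum} lists the cases that remain open.

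\subsection{Notations}
Logarithms are to base $2$, and $\set{M}=\{1,\dots,M\}$. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the $\ell_2$-, $\ell_1$-, and $\ell_\infty$-norms. Vectors are extended by zeros to sequences on $\mathbb{Z}$, and $S$ is the delay, $(S^k\fv)_t=v_{t-k}$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on fixed parameters, including $K$ when $K$ is constant, but not on the block length, the channel, or the codeword. The same holds for the constants in $\mathcal{O}(\cdot)$.

\section{System Model and Preliminaries}\label{Sec.Model}
\subsection{System Model}
The transmitter chooses release rates $\fx=(x_1,\dots,x_n)$ subject to
\begin{equation}\label{Eq.Con}
0\le x_t\le\Pm\qquad\text{and}\qquad\frac1n\sum_{t=1}^nx_t\le\Pa ,
\end{equation}
where $\Pm,\Pa>0$. We call $\fx_t^*=(x_t,\dots,x_{t-K+1})$ the \emph{window} at time $t$. The channel is described by a \emph{response} $f:[0,\Pm]^K\to\mathbb{R}_+$, whose argument we write as $\fz=(z_0,\dots,z_{K-1})$. The receiver observes independent counts
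\begin{equation}
Y_t\sim\operatorname{Pois}\big(f(\fx_t^*)\big),\qquad t\in\set{\bar n},\qquad\bar n=n+K-1 .
\end{equation}
Their vector of means is denoted by $\fmu_f(\fx)$, and the same notation is used for inputs of other lengths. The memory $K$ is either constant, in which case we put $\kappa=0$, or equal to $\lceil n^\kappa\rceil$ with $0<\kappa<1$.

For $s\ge1$, write $s=D+\theta$ with $D=\lceil s\rceil-1$ and $0<\theta\le1$. For a $D$ times continuously differentiable $f$, let
\begin{equation}
\|f\|_{C^s}=\max\Big\{\max_{0\le j\le D}\sup_{\fz}|\nabla^jf(\fz)|,\ \sup_{\fz\ne\fz'}\frac{|\nabla^Df(\fz)-\nabla^Df(\fz')|}{\|\fz-\fz'\|_\infty^{\theta}}\Big\}.
\end{equation}
Here $|\cdot|$ is the norm of a $j$-linear form on $(\mathbb{R}^K,\|\cdot\|_\infty)$. For $j=1$ it is the $\ell_1$-norm of the gradient. Fix constants $\lambda,\rho>0$ and $B>\max\{1,\rho,\lambda+\rho\Pm\}$, independent of $n$.

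\begin{definition}[Response Classes]
The class $\F_s$ consists of all $f$ such that $\|f\|_{C^s}\le B$, $f\ge\lambda$, and $f(\fz)-\rho z_0$ is non-decreasing in $z_0$. For $d\ge1$, the class $\Pol_d$ consists of the polynomials of total degree at most $d$ in $\F_2$.
\end{definition}

Every $f\in\F_s$ is $B$-Lipschitz with respect to $\|\cdot\|_\infty$. Its Taylor polynomial $T$ of degree $D$ at a point $\fz'$ satisfies
\begin{equation}\label{Eq.Taylor}
|f(\fz)-T(\fz)|\le B\|\fz-\fz'\|_\infty^s .
\end{equation}
Let $\B(f_0,\gamma)=\{f:\|f-f_0\|_{C^s}\le\gamma\}$. For a small $\gamma>0$ that does not depend on $K$, we have
\begin{equation}\label{Eq.Ball}
\B(f_\circ,\gamma)\subset\F_s,\qquad\text{where }f_\circ(\fz)=\lambda+\gamma+(\rho+\gamma)z_0 .
\end{equation}

\begin{remark}[Linear and Saturating Responses]
The model of \cite{Source} is $f(\fz)=\lambda+\sum_k\rho_kz_k$ with $\rho_k\ge0$. It belongs to $\Pol_1$, for suitable $B$ and $\rho$, when $\sum_k\rho_k$ is bounded and $\rho_0$ is bounded away from zero. The first condition is natural for an absorbing receiver, which counts each molecule at most once. The second excludes the regime in which the direct tap vanishes as $n$ grows. Under the same conditions, the saturating response $\lambda+y/(1+y)$ with $y=\sum_k\rho_kz_k$ belongs to $\F_s$ for constants $B,\rho$ that do not depend on $K$.
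\end{remark}

\subsection{DI Coding for the DTPC With Unknown ISI}
We allow the transmitter to send a fixed training word beforehand, in a separate transmission over the same channel. Its length is not counted in $n$.

\begin{definition}[DI Code]
Let $\F$ be a class of responses and $p\ge0$. An $(n,M,e_1,e_2)$ DI code for $\F$ with training exponent $p$ consists of a training word $\fu\in[0,\Pm]^m$ with $0\le m<n^p$, codewords $\fc_1,\dots,\fc_M$ satisfying \eqref{Eq.Con}, and decoding regions $\T_1,\dots,\T_M$ for the outputs of both transmissions. None of these depends on $f$. If $\Pr_{f,i}$ denotes the output law under response $f$ and message $i$, we require
\begin{equation}\label{Eq.Err}
\Pr\nolimits_{f,i}(\T_i)\ge1-e_1\quad\text{and}\quad\Pr\nolimits_{f,i}(\T_j)\le e_2\qquad\text{for all }f\in\F\text{ and }i\ne j .
\end{equation}
A rate $R\ge0$ is achievable if, for all $e_1,e_2>0$ and all large $n$, such a code exists with $M\ge2^{(n\log n)R}$. The supremum of achievable rates is $\CDI(\F,p)$. We write $\CSI(\F)$ for the capacity without training when the regions $\T_j$, but not the codewords, may depend on $f$.
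\end{definition}

The case $p=0$ is the ordinary compound problem, with no training. We put $\bar p=\max\{1,p\}$.

\section{DI Capacity of the DTPC With Unknown ISI}\label{Sec.Res}
\subsection{Main Results}

\begin{theorem}[Constant Memory]\label{Th.Const}
Let $K$ be constant, $s\ge2$, and $p\ge0$. Then
\begin{equation}\label{Eq.Main}
\CDI(\F_s,p)=\min\Big\{\frac12,\ \frac12-\frac1{2s}+\frac{\bar p}{K}\Big\}.
\end{equation}
Every ball $\B(f_0,\gamma)\subset\F_s$ with $\gamma>0$ has the same capacity. For $1<s<2$, the right-hand side of \eqref{Eq.Main} remains a lower bound.
\end{theorem}

\begin{theorem}[Growing Memory]\label{Th.Grow}
Let $K=\lceil n^\kappa\rceil$ with $0<\kappa<1$, and let $s\ge1$ and $p\ge0$. Then
\begin{equation}
\CDI(\F_s,p)\le\frac12-\frac1{2s}.
\end{equation}
Equality holds if $\kappa(\lceil s\rceil-1)<1$, and hence always if $s\le2$. Equality also holds if $p\ge p_0(s)$, where $p_0(s)=(D+1)(3+2D/\theta)$.
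\end{theorem}

\begin{theorem}[Known or Polynomial Response]\label{Th.Half}
Let $0\le\kappa<1$.
\begin{itemize}
\item[(i)] If $s>1$, then $\CSI(\F)=\frac12$ for every non-empty $\F\subset\F_s$.
\item[(ii)] If $\kappa d<1$, then $\CDI(\Pol_d,p)=\frac12$ for every $p\ge0$. In particular, $\CDI(\Pol_1,0)=\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{Th.Const}--\ref{Th.Half}]
The lower bounds are proved in Section~\ref{Sec.Ach}. The upper bounds are proved in Section~\ref{Sec.Conv}, and they hold for all fixed error levels with $e_1+e_2<1$.
\end{proof}

\begin{remark}[Interpretation]
Inputs in $[0,a]$ with spacing $n^{-1/2}$ give the rate $\log(a\sqrt n)/\log n$. Describing $f$ on $[0,a]^K$ to accuracy $n^{-1/2}$ takes about $(an^{1/(2s)})^K$ numbers. Formula \eqref{Eq.Main} corresponds to the largest $a\le1$ for which this count is at most $n^{\bar p}$. For $s=2$ and no training, there are three regimes.
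\begin{itemize}
\item[$\blacklozenge$] \textbf{Short memory, $K\le4$}: The capacity is $\frac12$, as for the known memoryless DTPC.
\item[$\blacklozenge$] \textbf{Constant $K\ge5$}: The capacity is $\frac14+\frac1K$, so every further slot of memory lowers it.
\item[$\blacklozenge$] \textbf{Growing $K$}: The capacity is $\frac14$ for all $\kappa\in(0,1)$. It is approached with release rates of about $n^{-1/4}$, at which the nonlinearity is hidden by the counting noise.
\end{itemize}
\end{remark}

\begin{corollary}[ISI Gain]
For constant $K$ and $s\ge2$,
\[
\CSI(\F_s)-\CDI(\F_s,0)=\max\Big\{0,\ \frac1{2s}-\frac1K\Big\}.
\]
If $K>2s$, training restores the capacity $\frac12$ if and only if $p\ge K/(2s)$.
\end{corollary}
\begin{proof}
Compare Theorem~\ref{Th.Const} with Theorem~\ref{Th.Half}(i).
\end{proof}

The loss does not disappear if the errors are only required to vanish for each fixed channel, at a speed that may depend on the channel.

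\begin{corollary}[Failure on a Generic Channel]
Let $K$ be constant and $s\ge2$. Consider codes with training exponent $p$, one for each $n$, with $M\ge2^{(n\log n)R}$ and $R>\CDI(\F_s,p)$. The set of $f\in\F_s$ for which both maximal error probabilities tend to zero is meagre in the complete metric space $(\F_s,\|\cdot\|_{C^s})$.
\end{corollary}
\begin{proof}
Let $\mathcal{G}_k$ be the set of $f\in\F_s$ for which both maximal errors are at most $\frac13$ for all $n\ge k$. Error probabilities are continuous in $f$, so $\mathcal{G}_k$ is closed. The class $\F_s$ is convex and has an interior point by \eqref{Eq.Ball}, so its interior is dense in it. If $\mathcal{G}_k$ had non-empty relative interior, it would therefore contain a ball $\B(f_0,\gamma)\subset\F_s$. This contradicts the converse for that ball with $e_1=e_2=\frac13$. Hence $\bigcup_k\mathcal{G}_k$ is meagre.
\end{proof}

\subsection{Achievability}\label{Sec.Ach}
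The proof has two steps. \textbf{Step 1:} We construct words from $L$ digit sequences so that, under every response, any two words differ in the mean of some correlation between a digit sequence and the output. \textbf{Step 2:} We show that the unknown correct values of these correlations can be read from the response to a fixed probe word, and we bound the errors of the resulting decoder.

For $s=1$ there is nothing to prove, so let $s>1$. For the class $\Pol_d$ take $s=2$. Fix a positive $R$ strictly below the claimed value. In particular $R<\frac12$.

\subsubsection*{Codebook construction}
We first work with blocks of length $N=\Theta(n)$, so that $K=\mathcal{O}(N^\kappa)$. For a fixed integer $L$, put
\begin{equation}
\varepsilon=\frac RL,\quad q=\lfloor N^\varepsilon\rfloor,\quad Q=\lceil8B\rceil q,\quad\Delta=\frac{q^3}{\sqrt N},\quad a=\Delta Q^L=\Theta\big(N^{R+3\varepsilon-1/2}\big).
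\end{equation}
Choose $L$ so large that $R+3\varepsilon$ is still below the claimed value and
\begin{equation}\label{Eq.Small}
q^2a^{\min\{1,s-1\}}\to0,\qquad\Delta N^{1/(2s)}\to0\qquad(N\to\infty).
\end{equation}
All statements below are for sufficiently large $N$. An \emph{array} is a tuple $v=(\fv_1,\dots,\fv_L)$ with $\fv_l\in\{0,\dots,q-1\}^N$. Its word is
\begin{equation}
\fx(v)=\sum_{l=1}^L\delta_l\fv_l,\qquad\delta_l=\Delta Q^{L-l}.
\end{equation}
The entries of $\fx(v)$ are multiples of $\Delta$ in $[0,a)$. Since $a\to0$, they are below $A=\min\{\Pa,\Pm\}$.

Call $H=\sum_{k=0}^{K-1}\rho_kS^k$ a \emph{filter} if $\rho_0\ge\rho$ and $\sum_k|\rho_k|\le B$. Filters may have spectral nulls, and may therefore almost erase certain vectors. Call $\fb\in\{-q,\dots,q\}^N$ \emph{weak} if $\|H\fb\|^2\le N$ for some filter $H$.

\begin{lemma}\label{Lem.Weak}
There are at most $2^{CN}$ weak vectors.
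\end{lemma}
\begin{proof}
See Appendix~\ref{App.Weak}.
\end{proof}

\begin{lemma}[Separation]\label{Lem.Sep}
Every set $\V_0$ of arrays has a subset $\V$ with $|\V|\ge2^{-CN}|\V_0|$ and the following property. For all distinct $v,v'\in\V$ and every $f\in\F_s$, there are $l\in\set L$ and $0\le k<K$ with
\begin{equation}\label{Eq.Sep}
\big|\ip{S^k\fv_l}{\fmu_f(\fx(v))-\fmu_f(\fx(v'))}\big|\ge\frac{q^3\sqrt N}{8B}.
\end{equation}
\end{lemma}
\begin{proof}
Join two distinct elements of $\{0,\dots,q-1\}^N$ if their difference is weak. By Lemma~\ref{Lem.Weak}, this graph has a proper coloring with $2^{CN}$ colors. Classify the arrays by the colors of $\fv_1,\dots,\fv_L$ and by the integers $\ip{S^k\fv_l}{\fv_j}$, for $l,j\in\set L$ and $|k|<K$. These integers take at most $(Nq^2+1)^{2KL^2}=2^{o(N)}$ joint values. Let $\V$ be the largest class within $\V_0$. For $v,v'\in\V$ and every filter $H$, we then have
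\begin{gather}
\|H(\fv_l-\fv_l')\|^2>N\quad\text{whenever }\fv_l\ne\fv_l',\label{Eq.P1}\\
\ip{H\fv_l}{H\fv_j}=\ip{H\fv_l'}{H\fv_j'}\quad\text{for all }l,j.\label{Eq.P2}
\end{gather}

Given $f\in\F_s$, the taps $\rho_k=\partial f(\mathbf 0)/\partial z_k$ define a filter $H$. Let $l$ be the first index with $\fv_l\ne\fv_l'$, and put $\fb=\fv_l-\fv_l'$, $\fx=\fx(v)$, and $\fx'=\fx(v')$. By \eqref{Eq.P2},
\[
\ip{H\fv_l}{H\fb}=\tfrac12\|H\fb\|^2,\qquad\ip{H\fv_l}{H(\fv_j-\fv_j')}=-\ip{H\fb}{H\fv_j'}\quad(j>l).
\]
By \eqref{Eq.P1}, $\|H\fv_j'\|\le Bq\sqrt N\le Bq\|H\fb\|$. Since $\sum_{j>l}\delta_j\le2\delta_l/Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Eq.Lin}
\ip{H\fv_l}{H(\fx-\fx')}\ge\delta_l\Big(\frac12-\frac{2Bq}Q\Big)\|H\fb\|^2\ge\frac{\delta_lN}4 .
\end{equation}
On $[0,a]^K$ we have $|\nabla f(\fz)-\nabla f(\mathbf 0)|\le Ba^{\min\{1,s-1\}}$. Also, $\|\fx-\fx'\|_\infty\le2q\delta_l$. Therefore
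\[
\|\fmu_f(\fx)-\fmu_f(\fx')-H(\fx-\fx')\|_\infty\le2Bq\delta_l\,a^{\min\{1,s-1\}} .
\]
As $\|H\fv_l\|_1\le BqN$, the inner product of this remainder with $H\fv_l$ is $o(\delta_lN)$ by \eqref{Eq.Small}, uniformly in $f,v,v'$. Together with \eqref{Eq.Lin}, this yields
\[
\sum_{k=0}^{K-1}\rho_k\ip{S^k\fv_l}{\fmu_f(\fx)-\fmu_f(\fx')}\ge\frac{\delta_lN}8\ge\frac{q^3\sqrt N}8 .
\]
Now \eqref{Eq.Sep} follows from $\sum_k|\rho_k|\le B$.
\end{proof}

The test vectors $S^k\fv_l$ do not depend on $f$, but their expected correlations with the output do. We say that a \emph{probe} $\fu$, with entries in $[0,A]$, \emph{calibrates} a set $\V_0$ for a class $\F$ if for all $v\in\V_0$, $l\in\set L$, and $0\le k<K$ there is a vector $\fw=\fw(v,l,k)$ such that
\begin{equation}\label{Eq.Cal}
\|\fw\|\le Cq\sqrt N,\qquad\sup_{f\in\F}\big|\ip{\fw}{\fmu_f(\fu)}-\ip{S^k\fv_l}{\fmu_f(\fx(v))}\big|\le Cq\sqrt N .
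\end{equation}

\begin{lemma}[Calibration]\label{Lem.Cal}
In each of the following cases, a probe of the stated length calibrates a set $\V_0$ of at least $2^{-o(N)}q^{LN}$ arrays for $\F$.
\begin{itemize}
\item[(a)] $K$ is constant and $\F=\F_s$. The length is at most $K(D+1)^K(N+G^K)$, where $G=\lceil aN^{1/(2s)}\rceil$.
\item[(b)] $\kappa d<1$, and on $[0,a]^K$ every $f\in\F$ is within $BN^{-1/2}$ of a polynomial of degree at most $d$. The length is $N$.
\item[(c)] $\F=\F_s$ and $a^s\le N^{-1/2}$. The length is less than $N^{p_0(s)}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Cal}.
\end{proof}

For Theorem~\ref{Th.Const} we use case (a). The inequality $R+3\varepsilon<\frac12-\frac1{2s}+\frac{\bar p}K$ gives $G^K=o(N^{\bar p})$. The probe thus has length at most $2K(D+1)^KN$ if $p\le1$, and length $o(N^p)$ if $p>1$.

For Theorem~\ref{Th.Grow}, the inequality $R+3\varepsilon<\frac12-\frac1{2s}$ gives $a^s\le N^{-1/2}$. If $\kappa D<1$, case (b) applies with $d=D$ by \eqref{Eq.Taylor}. If $p\ge p_0(s)$, we use case (c).

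For Theorem~\ref{Th.Half}(ii), case (b) applies directly. For Theorem~\ref{Th.Half}(i), we let $\V_0$ consist of all arrays and use no probe.

In every case, Lemma~\ref{Lem.Sep} provides $\V\subset\V_0$ with
\begin{equation}\label{Eq.Size}
\log|\V|\ge LN\log q-CN=(R-o(1))N\log N .
\end{equation}

\subsubsection*{Encoding}
There is a positive integer $C_1$, depending at most on $s$ and on a constant $K$, such that the probe either has length at most $C_1N$ or has length less than $N^p$. Fix an integer $J$ and put $N=\lfloor n/(J+C_1)\rfloor-K$. A message is a tuple $(v^{1},\dots,v^{J})\in\V^J$. Its codeword consists of $\fx(v^1),\dots,\fx(v^J)$, each followed by $K-1$ zeros. A probe of length at most $C_1N$ is placed at the start of every codeword, also followed by $K-1$ zeros. Otherwise the probe serves as the training word. Finally, the codeword is padded with zeros to length $n$.

All entries lie in $[0,A]$, so \eqref{Eq.Con} holds. By \eqref{Eq.Size},
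\begin{equation}\label{Eq.Rate}
\frac{\log M}{n\log n}\ge\frac{J}{J+C_1}R-o(1).
\end{equation}

\subsubsection*{Decoding}
Let $\fY^0$ be the output of the probe and $\fY^\beta$ the output of block $\beta\in\set J$. The guard zeros ensure that each of these independent vectors has the law of a separate transmission. To test the message $(v^1,\dots,v^J)$, the decoder computes
\begin{equation}
Z_{\beta,l,k}=\ip{S^k\fv_l^\beta}{\fY^\beta}-\ip{\fw(v^\beta,l,k)}{\fY^0}.
\end{equation}
It accepts if and only if $|Z_{\beta,l,k}|\le\tau$ for all $JLK$ triples, where $\tau=q^2\sqrt N$. A decoder that knows $f$ replaces the second inner product by the number $\ip{S^k\fv^\beta_l}{\fmu_f(\fx(v^\beta))}$.

\subsubsection*{Error Analysis}
Each $Z=Z_{\beta,l,k}$ is an affine function of independent Poisson variables with means at most $B$. By \eqref{Eq.Cal}, its coefficient vector has norm at most $\sigma=Cq\sqrt N$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the Poisson moment generating function gives $\mathbb{E}\exp(\pm(Z-\mathbb{E}Z)/\sigma)\le e^B$. Hence
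\begin{equation}\label{Eq.Tail}
\Pr\big(|Z-\mathbb{E}Z|\ge\tau/2\big)\le2e^{B-\tau/(2\sigma)}\le2e^{B-q/C}.
\end{equation}

If the tested message was sent, then \eqref{Eq.Cal} gives $|\mathbb{E}Z_{\beta,l,k}|\le\tau/2$ for all triples. The type I error is therefore at most $2JLKe^{B-q/C}$.

If another message was sent, the two messages differ in some block $\beta$. By Lemma~\ref{Lem.Sep} and \eqref{Eq.Cal}, some pair $(l,k)$ satisfies
\[
|\mathbb{E}Z_{\beta,l,k}|\ge\frac{q^3\sqrt N}{8B}-\frac\tau2\ge2\tau .
\]
By \eqref{Eq.Tail}, the type II error is at most $2e^{B-q/C}$.

Both bounds tend to zero, uniformly over the responses and the messages. Since $J$ in \eqref{Eq.Rate} is arbitrary and $R$ is arbitrarily close to the claimed value, all lower bounds in Theorems~\ref{Th.Const}--\ref{Th.Half} follow.

\subsection{Converse Proof}\label{Sec.Conv}
This proof also has two steps. \textbf{Step 1:} We assign a response and a discrete \emph{signature} to each codeword, so that distinct messages have distinct signatures. \textbf{Step 2:} We count the possible signatures. Throughout, $e_1$ and $e_2$ are fixed with $e_1+e_2<1$, the length $n$ is large, and $\eta=(\log n)^{-2}$.

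\begin{lemma}\label{Lem.Pair}
Consider an $(n,M,e_1,e_2)$ code for $\F\subset\F_s$. If $f,f'\in\F$ agree on all windows of the training word and $i\ne j$, then
\[
\|\fmu_f(\fc_i)-\fmu_{f'}(\fc_j)\|\ge\sqrt{2\lambda}\,(1-e_1-e_2).
\]
For $f=f'$, this also holds if the decoder knows the response.
\end{lemma}
\begin{proof}
By \eqref{Eq.Err}, $\Pr_{f,i}(\T_i)-\Pr_{f',j}(\T_i)\ge1-e_1-e_2$. The training outputs have the same law under both measures. The relative entropy of $\operatorname{Pois}(\mu)$ with respect to $\operatorname{Pois}(\mu')$ is $\mu\ln(\mu/\mu')-\mu+\mu'\le(\mu-\mu')^2/\mu'$. Summing over $t$ and using Pinsker's inequality, we get $2(1-e_1-e_2)^2\le\|\fmu_f(\fc_i)-\fmu_{f'}(\fc_j)\|^2/\lambda$.
\end{proof}

Fix one response and round the entries of each $\fmu_f(\fc_i)$ down to multiples of $\eta/\sqrt n$. By Lemma~\ref{Lem.Pair}, the rounded vectors are distinct, so $M\le(1+B\sqrt n/\eta)^{\bar n}$. Since $\bar n/n\to1$, this is the familiar upper bound $\frac12$. It completes Theorem~\ref{Th.Half}. In view of \eqref{Eq.Ball}, the remaining upper bounds follow from the next proposition, where $J\to\infty$ is allowed when $K$ grows.

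\begin{proposition}\label{Prop.Conv}
Consider a sequence of $(n,M,e_1,e_2)$ codes with training exponent $p$ for a ball $\B(f_0,\gamma)\subset\F_s$, where $\gamma>0$ is fixed.
\begin{itemize}
\item[(i)] If $K$ is constant and $s\ge2$, then $\displaystyle\limsup_{n\to\infty}\frac{\log M}{n\log n}\le\frac{s-1}{2s}+\frac{\bar p}K$.
\item[(ii)] If $f_0=f_\circ$, $s\ge1$, and $J$ is a positive integer with $2^JJ\le K$ for all large $n$, then $\displaystyle\limsup_{n\to\infty}\frac{\log M}{n\log n}\le\frac{s-1}{2s}+\frac{\bar p+1}J$.
\end{itemize}
\end{proposition}

\subsubsection*{Signatures}
Place the training word and a codeword on one time axis. The training word occupies the times $-m-K+1,\dots,-K$, the codeword occupies $1,\dots,n$, and all other entries are zero. Call this sequence $(x_t)_{t\in\mathbb Z}$. Its windows at times $t\le0$ include all training windows and do not depend on the codeword. Its windows at times $t\in\set{\bar n}$ are those of the codeword. Let $\I=\{-m-K+1,\dots,\bar n\}$, so that $|\I|\le4n^{\bar p}$.

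Let $h=2^{-\lceil(\log n)/(2s)\rceil}$, so that
\begin{equation}\label{Eq.h}
h^s\le n^{-1/2},\qquad\log\frac1h=\frac{\log n}{2s}+\mathcal{O}(1).
\end{equation}
Put $\hat x_t=h\lfloor x_t/h\rfloor$. Fix a length $\ell\le K$ that is bounded independently of $n$, and define
\[
\fz_t=(x_t,\dots,x_{t-\ell+1}),\qquad\hat\fz_t=(\hat x_t,\dots,\hat x_{t-\ell+1}).
\]
For $t\in\set{\bar n}$, the distance of the present pattern from all earlier patterns is
\[
\chi_t=\min_{t'<t}\|\hat\fz_t-\hat\fz_{t'}\|_\infty .
\]
The minimum is attained in $\I$, because all patterns to the left of $\I$ equal $\hat\fz_0=\mathbf 0$. The \emph{pointer} $\pi(t)$ is the smallest minimizer in $\I$. The \emph{radius} $r_t$ is the largest element of $\{h,2h,4h,\dots,1\}$ that does not exceed $\max\{h,\chi_t/2\}$. There are at most $\log n$ possible radii, and
\begin{equation}\label{Eq.chi}
\chi_t\le\max\{4,\Pm\}\,r_t .
\end{equation}
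Call $t$ \emph{new} if $\chi_t\ge2h$. If $t$ is not new, then $r_t=h$. If $t$ is new, then
\begin{equation}\label{Eq.New}
\|\fz_t-\fz_{t'}\|_\infty\ge\chi_t-h\ge r_t\qquad\text{for all }t'<t .
\end{equation}

\begin{lemma}[Rounding]\label{Lem.Round}
For large $n$ and every codeword, there is an $f\in\B(f_0,\gamma)$ such that $f-f_0$ depends only on the last $\ell$ inputs, $f(\fx_t^*)=f_0(\fx_t^*)$ for all $t\le0$, and $f(\fx_t^*)\in\eta r_t^s\,\mathbb{Z}$ for every new $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Round}.
\end{proof}

With this $f$, let $\hat\mu_t$ be $f(\fx_t^*)$ rounded down to a multiple of $\eta r_t^s$. The signature of the codeword is $(\hat\mu_1,\dots,\hat\mu_{\bar n})$. Rounding changes nothing at new times, and changes the value by at most $\eta h^s$ at the other times. By \eqref{Eq.h}, the signature is within Euclidean distance $2\eta$ of $\fmu_f(\fx)$. All the responses constructed in this way agree on the training windows. Since $\eta\to0$, Lemma~\ref{Lem.Pair} shows that \emph{distinct messages have distinct signatures}. This remains true if different codewords use different values of $\ell$.

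For $t\le0$ put $\hat\mu_t=f_0(\fx_t^*)$, which does not depend on the codeword. If $\ell=K$ or $f_0=f_\circ$, then $f$ is a $B$-Lipschitz function of the last $\ell$ inputs. In these cases,
\begin{equation}\label{Eq.Lip}
|\hat\mu_t-\hat\mu_{t'}|\le B\|\hat\fz_t-\hat\fz_{t'}\|_\infty+(B+2)h\qquad\text{for all }t,t'\le\bar n .
\end{equation}

\subsubsection*{Counting for constant memory}
\begin{proof}[Proof of Proposition~\ref{Prop.Conv}(i)]
Take $\ell=K$. There are at most $(\log n)^{\bar n}$ sequences of radii. Fix one, and put $\Pi=\prod_{t=1}^{\bar n}r_t\in[h^{\bar n},1]$.

We first count the sequences $(\hat x_t)$ with these radii. One of the $K$ residue classes modulo $K$ in $\set{\bar n}$, say $\A$, satisfies $\prod_{\alpha\in\A}r_\alpha^K\le\Pi$, because $\Pi$ is the geometric mean of the $K$ products. The windows ending at the times $\alpha\in\A$ are disjoint and cover $\set n$, and $|\A|\le\bar n/K+1$. Specify $\pi(\alpha)\in\I$ for each $\alpha\in\A$, and then specify the symbols in increasing order of time. By \eqref{Eq.chi}, for $0\le k<K$ the symbol $\hat x_{\alpha-k}$ is within $Cr_\alpha$ of the earlier symbol $\hat x_{\pi(\alpha)-k}$, which is already known. It therefore has at most $Cr_\alpha/h$ possible values. The number of sequences is at most
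\begin{equation}\label{Eq.CountX}
|\I|^{\bar n/K+1}\,(C/h)^{\bar n+K}\,\Pi .
\end{equation}

The sequence $(\hat x_t)$ determines every pointer $\pi(t)$, including those with $t\notin\A$. By \eqref{Eq.chi} and \eqref{Eq.Lip}, $\hat\mu_t$ is a multiple of $\eta r_t^s$ within $Cr_t$ of $\hat\mu_{\pi(t)}$. Given the earlier entries, it has at most $Cr_t^{1-s}/\eta$ possible values. Thus each sequence $(\hat x_t)$ is compatible with at most
\begin{equation}\label{Eq.CountMu}
(C/\eta)^{\bar n}\,\Pi^{1-s}
\end{equation}
signatures.

The product of \eqref{Eq.CountX} and \eqref{Eq.CountMu} depends on the radii only through $\Pi^{2-s}$. Since $s\ge2$, we have $\Pi^{2-s}\le h^{-(s-2)\bar n}$. Summing over the sequences of radii, we obtain
\[
\log M\le\frac{\bar p}K\,n\log n+(s-1)\,n\log\frac1h+\mathcal{O}(n\log\log n).
\]
The claim follows from \eqref{Eq.h}.
\end{proof}

\subsubsection*{Counting for long memory}
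\begin{proof}[Proof of Proposition~\ref{Prop.Conv}(ii)]
We now indicate the length $\ell$ by a superscript and put $\Pi_\ell=\prod_{t=1}^{\bar n}r_t^{(\ell)}\in[h^{\bar n},1]$. The $J$ ratios $\Pi_{2\ell}/\Pi_\ell$ with $\ell\in\{J,2J,4J,\dots,2^{J-1}J\}$ have product at most $h^{-\bar n}$. For each codeword we can therefore choose such an $\ell$ with
\begin{equation}\label{Eq.Ratio}
\Pi_{2\ell}/\Pi_\ell\le h^{-\bar n/J},
\end{equation}
and we form its signature with this $\ell$. Fix $\ell$ and the two sequences $r_t=r_t^{(\ell)}$ and $r_t'=r_t^{(2\ell)}$. There are at most $J(\log n)^{2\bar n}$ choices.

Choose a residue class $\A$ modulo $\ell$ in $\set{\bar n}$ with $\prod_{\alpha\in\A}(r'_\alpha)^\ell\le\Pi_{2\ell}$. Remove its element below $\ell$, if there is one. This increases the product by a factor of at most $h^{-\ell}$. Specify $\pi^{(2\ell)}(\alpha)$ for each remaining $\alpha$.

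One such pointer predicts $\ell$ entries of the signature. Indeed, let $0\le k<\ell$, $t=\alpha-k$, and $t'=\pi^{(2\ell)}(\alpha)-k<t$. The patterns of length $\ell$ at $t$ and $t'$ are corresponding parts of the patterns of length $2\ell$ at $\alpha$ and $\pi^{(2\ell)}(\alpha)$. By \eqref{Eq.chi},
\[
\big\|\hat\fz^{(\ell)}_t-\hat\fz^{(\ell)}_{t'}\big\|_\infty\le Cr_\alpha' .
\]
It follows that $r_t^s\le r_t\le Cr'_\alpha$ and, by \eqref{Eq.Lip}, that $|\hat\mu_t-\hat\mu_{t'}|\le Cr_\alpha'$. Given the earlier entries, $\hat\mu_t$ thus has at most $Cr_\alpha'/(\eta r_t^s)$ possible values. At each time $t$ that is not of this form, $\hat\mu_t\in[0,B]$ has at most $C/(\eta r_t^s)$ possible values. The number of signatures is therefore at most
\[
|\I|^{\bar n/\ell+1}\,(C/\eta)^{\bar n}\,h^{-\ell}\,\frac{\Pi_{2\ell}}{\Pi_\ell}\,\Pi_\ell^{1-s}.
\]
Using \eqref{Eq.Ratio}, $\Pi_\ell\ge h^{\bar n}$, and $J\le\ell\le2^JJ$, we obtain
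\[
\log M\le\frac{\bar p}J\,\bar n\log n+\Big(s-1+\frac1J\Big)\bar n\log\frac1h+\mathcal{O}(n\log\log n).
\]
The claim follows from \eqref{Eq.h} and $\bar n/n\to1$.
\end{proof}

This completes the proofs of Theorems~\ref{Th.Const}--\ref{Th.Half}.

\section{Summary and Future Directions}\label{Sec.Sum}
We studied DI over the DTPC with a smooth response of bounded norm, positive background level, and positive direct-path gain. For memory $K=\mathcal{O}(n^\kappa)$ with $\kappa<1$, the capacity is $\frac12$ when the response is linear, or when $s>1$ and the decoder knows it. When only smoothness is known, the capacity for constant $K$ and $s\ge2$ is given by \eqref{Eq.Main}. For growing memory it is $\frac12-\frac1{2s}$ under the conditions of Theorem~\ref{Th.Grow}. For $s=1$ this value is zero, so a family of continuous-input channels with growing memory need not support the scale $2^{(n\log n)R}$ at any positive rate.

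The following cases are not settled here.
\begin{itemize}
\item \textbf{Low Smoothness and Constant Memory}: For $1<s<2$ and constant $K>2s\bar p$, we have the lower bound of Theorem~\ref{Th.Const} and, for large $K$, the upper bound of Proposition~\ref{Prop.Conv}(ii). They meet only as $K\to\infty$. The case $s=1$ with constant $K$ is also open.
\item \textbf{High Smoothness and Fast Memory Growth}: If $\kappa(\lceil s\rceil-1)\ge1$, the Taylor polynomial of the response has too many coefficients for Lemma~\ref{Lem.Cal}(b). We do not know the capacity in this range without long training.
\item \textbf{Other Normalizations}: Our results do not cover a total gain that grows with $n$, or a direct-path gain that vanishes. The latter is relevant to the effective rate in bits per second considered in \cite{Source}.
\item \textbf{Explicit Codes}: The decoder uses only $\mathcal{O}(K)$ correlations, but the codebook comes from a pigeonhole argument. An efficient encoder remains to be found.
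\end{itemize}

\appendix
\section{Proof of Lemma~\ref{Lem.Weak}}\label{App.Weak}
Let $\|H\fb\|^2\le N$. Round each tap of $H$ up to a multiple of $1/(Kq)$, and call the result $H'=\sum_k\rho_k'S^k$. Then $\rho_0'\ge\rho$ and $\sum_k|\rho_k'-\rho_k|\le1/q$. Since $\|\fb\|\le q\sqrt N$, we get $\|H'\fb\|\le2\sqrt N$. There are at most $(2BKq+2)^K=2^{o(N)}$ possible $H'$.

Fix $H'$. The sum of a unimodal non-negative function over the integers is at most its maximum plus its integral. Hence, for every real $y$,
\[
\sum_{j\in\mathbb{Z}}e^{-(\rho_0'j+y)^2}\le1+\frac{\sqrt\pi}{\rho}.
\]
The entry $(H'\fb)_t$ equals $\rho_0'b_t$ plus a function of $b_1,\dots,b_{t-1}$. Summing over $b_N,b_{N-1},\dots,b_1$ in this order gives
\[
\sum_{\fb\in\mathbb{Z}^N}\exp\Big(-\sum_{t=1}^N(H'\fb)_t^2\Big)\le\Big(1+\frac{\sqrt\pi}\rho\Big)^N .
\]
Thus at most $e^{4N}(1+\sqrt\pi/\rho)^N$ integer vectors satisfy $\|H'\fb\|^2\le4N$. Summing over $H'$ proves the lemma. \qed

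\section{Proof of Lemma~\ref{Lem.Cal}}\label{App.Cal}
Cases (a) and (c) use the same type of probe. Suppose that a finite list of nodes $\boldsymbol\zeta_\nu\in[0,A]^K$ and weight functions $\Lambda_\nu$, independent of $f$, satisfy
\begin{equation}\label{Eq.Interp}
\Big|f(\fz)-\sum_\nu\Lambda_\nu(\fz)f(\boldsymbol\zeta_\nu)\Big|\le CN^{-1/2}\qquad\text{for all }\fz\in[0,a)^K,\ f\in\F_s .
\end{equation}
The probe sends the coordinates of each node as $K$ consecutive inputs, in reverse order, and does so $E$ times for each node. This designates, for each $\nu$, a separate set of $E$ outputs with mean $f(\boldsymbol\zeta_\nu)$. For $\fx=\fx(v)$, let
\[
W_\nu=\sum_t(S^k\fv_l)_t\,\Lambda_\nu(\fx_t^*).
\]
Let $\fw$ equal $W_\nu/E$ on the outputs designated for $\nu$, and zero elsewhere. Since $\|\fv_l\|_1\le qN$, the second condition in \eqref{Eq.Cal} follows from \eqref{Eq.Interp}. It remains in each case to establish \eqref{Eq.Interp} and to bound $\|\fw\|^2=\sum_\nu W_\nu^2/E$.

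\medskip\noindent\textbf{Case (a).}
Partition $[0,a)^K$ into $G^K$ half-open cubes of side $a/G\le N^{-1/(2s)}$. Give each cube its own equispaced product grid of $(D+1)^K$ nodes. Let $\Lambda_\nu$ be the Lagrange basis polynomial of node $\nu$ on its cube, and zero outside. By scaling, $|\Lambda_\nu|\le C$. This interpolation reproduces polynomials of degree at most $D$, so \eqref{Eq.Taylor} implies \eqref{Eq.Interp}. Take $E=\lceil N/G^K\rceil$. The probe has length $K(D+1)^KG^KE\le K(D+1)^K(N+G^K)$.

Let $n_U$ be the number of times $t\in\set{N+K-1}$ at which $\fx_t^*$ lies in the cube $U$. Then $|W_\nu|\le Cqn_U$ for the nodes of $U$, and so
\begin{equation}\label{Eq.Occ}
\|\fw\|^2\le\frac{Cq^2}E\sum_Un_U^2 .
\end{equation}
Choose $v$ uniformly at random. The symbols $x_1,\dots,x_N$ are independent, and each is uniform on $q^L$ distinct multiples of $\Delta$. By \eqref{Eq.Small}, $G\le Q^L$. An interval of length $a/G$ therefore has probability at most $(Q^L/G+1)/q^L\le C/G$.

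The sum $\sum_Un_U^2$ counts the pairs $(t,t')$ whose windows lie in the same cube. If $K\le t\le N$ and $|t-t'|\ge K$, the two windows are independent, and this event has probability at most $(C/G)^K$. There are $\mathcal{O}(N)$ other pairs. Hence
\[
\mathbb{E}\sum_Un_U^2\le CN+CN^2G^{-K}\le CNE .
\]
By Markov's inequality, at least half of the arrays satisfy $\sum_Un_U^2\le2CNE$. Let $\V_0$ be the set of these arrays. Then \eqref{Eq.Occ} gives $\|\fw\|\le Cq\sqrt N$.

\medskip\noindent\textbf{Case (b).}
Classify the arrays by the moments
\[
\sum_{t=1}^Nv_{l,t}\prod_{i=1}^j\frac{x_{t-k_i}}\Delta,\qquad l\in\set L,\quad0\le j\le d,\quad|k_1|,\dots,|k_j|<K,
\]
where $\fx=\fx(v)$. There are $\mathcal{O}(K^d)$ moments, and each is an integer between $0$ and $NqQ^{Ld}$. Since $\kappa d<1$, the number of classes is $2^{\mathcal{O}(K^d\log N)}=2^{o(N)}$. Let $\V_0$ be the largest class.

For a polynomial $T$ of degree at most $d$ and $0\le k<K$, the quantity
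\[
\sum_t(S^k\fv_l)_t\,T(\fx_t^*)=\sum_{t=1}^Nv_{l,t}\,T(x_{t+k},\dots,x_{t+k-K+1})
\]
is a linear combination of the moments, with coefficients that do not depend on $v$. It is therefore constant on $\V_0$. Fix $v^\circ\in\V_0$, and take $\fu=\fx(v^\circ)$ and $\fw(v,l,k)=S^k\fv_l^\circ$. Then $\|\fw\|\le q\sqrt N$. Replacing $f$ by its approximating polynomial changes each inner product in \eqref{Eq.Cal} by at most $Bq\sqrt N$ and makes the two equal. This proves \eqref{Eq.Cal}.

\medskip\noindent\textbf{Case (c).}
Put $\omega=N^{-(D+1)/\theta}$, and use the nodes $\omega\nu$ with $\nu\in\{0,1,\dots,D\}^K$ and $\|\nu\|_1\le D$. There are at most $(K+1)^D\le CN^D$ of them. For a polynomial $T$ of degree at most $D$, Newton's formula reads
\[
T(\fz)=\sum_{\|\nu\|_1\le D}(\partial_\omega^\nu T)(\mathbf 0)\prod_{k=0}^{K-1}\binom{z_k/\omega}{\nu_k},
\]
where $\partial_\omega^\nu$ is the mixed forward difference of order $\nu$ and step $\omega$. Expanding the differences gives $T(\fz)=\sum_\nu\Lambda_\nu(\fz)T(\omega\nu)$, with $\sum_\nu|\Lambda_\nu(\fz)|\le\Lambda:=C(N/\omega)^D$ on $[0,1]^K$. Apply this to the Taylor polynomial of $f$ at $\mathbf 0$. By \eqref{Eq.Taylor}, the error in \eqref{Eq.Interp} is at most
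\[
Ba^s+\Lambda B(D\omega)^s\le BN^{-1/2}+CN^D\omega^\theta\le CN^{-1/2}.
\]
With $E=\lceil N\Lambda^2\rceil$, every array satisfies $\|\fw\|^2\le(qN\Lambda)^2/E\le q^2N$. The probe has length at most
\[
K(K+1)^DE=\mathcal{O}\big(N^{3D+2+2D(D+1)/\theta}\big)=o\big(N^{p_0(s)}\big).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{Lem.Round}}\label{App.Round}
Fix a smooth function $\varphi$ on $\mathbb{R}^\ell$ with $\varphi(\mathbf 0)=1$ and support in $\{\|\fz\|_\infty\le\frac13\}$. Let $f=f_0+g$, where $g$ is the following function of the last $\ell$ inputs:
\[
g(\fz)=\eta\sum_{t\text{ new}}\xi_t\,r_t^s\,\varphi\Big(\frac{\fz-\fz_t}{r_t}\Big),\qquad\xi_t\in[0,1).
\]
By \eqref{Eq.New}, the term with index $t$ vanishes at $\fz_{t'}$ for all $t'<t$. In particular, $f(\fx_{t'}^*)=f_0(\fx_{t'}^*)$ for all $t'\le0$. Choose the coefficients in increasing order of $t$. The term with index $t$ adds $\eta\xi_tr_t^s$ to $f(\fx_t^*)$, and later terms add nothing. Hence $\xi_t$ can be chosen so that $f(\fx_t^*)\in\eta r_t^s\,\mathbb{Z}$.

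It remains to bound the norm of $g$. Let $g_r$ be the sum of the terms with $r_t=r$. By \eqref{Eq.New}, their centers are at least $r$ apart, so their supports are disjoint. Consequently
\[
\sup_{\fz}|\nabla^jg_r(\fz)|\le C\eta\,r^{s-j}\qquad(0\le j\le D+1).
\]
For $j\le D$ this is at most $C\eta$. With $y=\|\fz-\fz'\|_\infty$, the cases $j=D$ and $j=D+1$ give
\[
|\nabla^Dg_r(\fz)-\nabla^Dg_r(\fz')|\le C\eta\min\{r^\theta,\ r^{\theta-1}y\}\le C\eta\,y^\theta .
\]
Thus $\|g_r\|_{C^s}\le C\eta$, where $C$ depends only on $\ell$ and $s$. Regarding $g_r$ as a function of $K$ variables does not increase this norm. There are at most $\log n$ radii, so $\|g\|_{C^s}\le C/\log n\le\gamma$ for large $n$. \qed

\end{document}
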